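# A Finite-Sample Analysis of PCA for Arbitrarily Heteroscedastic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) is often applied to samples of unequal quality. Hong, Balzano and Fessler found its limiting recovery of a one-dimensional subspace when finitely many noise variances occur in fixed proportions and the number of samples is proportional to the dimension. This paper removes both restrictions. We bound the error of their formula for every dimension, number of samples and list of noise variances, assuming four moments. With six moments the mean error is at most $Cm^{-1/3}$, where $m$ is an explicit effective dimension, and the exponent is optimal. We also give a condition that, for Gaussian noise, is necessary and sufficient for the formula to be asymptotically correct. When it fails, no deterministic prediction is correct.

## I. Introduction

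PCA estimates the direction underlying samples $y_1,\dots,y_n\in\mathbb R^d$ by the leading left singular vector of the data matrix. When the samples come from different sources, their noise variances may differ greatly, and one would like to know how accurate the estimate remains.

Building on [4], Hong, Balzano and Fessler [1] gave an algebraic formula for the limiting accuracy. They assumed that $n/d=c>1$ and that finitely many noise levels occur in fixed proportions. The formula was extended to subspaces of fixed dimension and all $c>0$ in [2], and to weighted PCA in [3].

The closest quantitative results come from local laws. Ding and Yang [5] treat spiked separable covariance matrices through the phase transition, and Su and Wu [6] treat additive signals in separable noise. This approach requires $n\asymp d$, bounded variances that do not concentrate at zero, and a regular spectral edge apart from a fixed number of spikes. Its rates lose a factor $n^\epsilon$, and [5, Remark 3.3] uses twelve moments to reach the critical scale $n^{-1/3}$.

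Feldman [7] allows extreme ratios $n/d$, but for homoscedastic noise. The inequalities of Bandeira, Cipolloni, Schröder and van Handel [8] cover very general noise, at slower rates: for a spiked Wigner matrix their Theorem 3.1 gives an overlap error of $d^{-1/8}$ up to logarithms. At irregular edges, Bocchi, Biroli, Cammarota and Ricci-Tersenghi [9] use physical arguments and simulations to describe jumps and strong fluctuations of the overlap.

This paper determines the range of validity of the formula in [1]. We prove a) an error bound with no assumption on $n/d$ or on the noise variances, and b) an exact criterion for the recovery to be predictable at all. To our knowledge both are new. Even in the setting of [1], the bound gives the optimal uniform rate $d^{-1/3}$ with no extra factor.

The proof replaces an expected Gram matrix by the observed one, a row at a time. Cheng and Montanari [10] used such an interpolation for ridge regression. Keeping a resolvent positive under rank-one updates is the barrier idea of [11], applied to covariance matrices in [12], [13]. The new step here is that three traces of the resolvent satisfy a closed system of estimates, for any variances and down to the critical scale.

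Section II states the results and works through an example. Section III contains the proofs. Section IV draws qualitative conclusions, and Section V discusses what remains open.

## II. Main result

Let $d\ge2$, $n\ge1$ and $M\ge2$. We observe
$$y_i=s_iu+\eta_i\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where

- $u\in\mathbb R^d$ is any unit vector;
- the noise variances $v_i=\eta_i^2\ge0$ are arbitrary, labeled so that $v_1=\max_iv_i>0$;
- the entries of $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with mean zero, variance one and fourth moment at most $M$;
- the coefficients $s_i$ are independent of each other and of the noise, the numbers $\theta_i^2=\mathbb Es_i^2$ are not all zero, and
$$\operatorname{Var}(s_i^2)\le M\theta_i^2\Theta,\qquad \Theta:=\frac1d\sum_j\theta_j^2.\tag{2}$$

Condition (2) holds for all deterministic coefficients, so any coefficients independent of the noise can be handled by conditioning. It also holds for $s_i=\theta z_i$ with i.i.d. standardized $z_i$ if $M\ge(d/n)\mathbb Ez_i^4$. This covers the model of [1] after conditioning on its random subspace.

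The recovery is $Q=|u^T\hat u|^2$, where $\hat u$ is the PCA estimate. For $x>v_1$ define the increasing functions
$$A(x)=1-\frac1d\sum_i\frac{v_i^2}{(x-v_i)^2},\qquad B(x)=1-\frac1d\sum_i\frac{\theta_i^2}{x-v_i}.$$
Let $\alpha$ be the root of $A$, and let $\rho$ be the smallest $x>v_1$ at which both functions are nonnegative. Set
$$r=\frac{A(\rho)}{\rho B'(\rho)},\qquad m=d\Big(1-\frac{v_1}{\rho}\Big)^2,\qquad \Lambda=\sqrt m+\sqrt d\,B(\rho)+\rho B'(\rho).$$
When $\theta_i\equiv\theta$, we have $r=\max\big(0,A(\beta)/(\beta B'(\beta))\big)$ with $\beta$ the largest root of $B$. This is the formula of [1], evaluated at the actual variances.

We measure the tails of the noise by
$$\omega(t)=\sup\mathbb E\big[\xi^2\mathbf 1_{|\xi|>t}\big],\qquad \xi=e^TTe-\operatorname{tr}T.$$
Here $e$ is a vector of i.i.d. noise entries, and the supremum is over symmetric $T$ of any size with $\|T\|_F\le1$. Section III-F shows that $\omega\le M$, that $\omega(t)\to0$, and that $\omega(t)=O(1/t)$ if the noise has six moments. Put $\varpi(a)=\log(2/a)\,\omega(\sqrt{da}/6)$, which is nonincreasing on $(0,1]$.

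**Theorem 1.** *Let $0<\delta<1$. The constant $C$ below depends only on $M$, and $C_k$ only on $M$ and $k$.*

*(a) For all model parameters,*
$$\mathbb P(|Q-r|>\delta)\le C\big[(m\delta^3)^{-1/2}+\varpi(\delta/6)\big],\tag{3}$$
$$\mathbb E|Q-r|\le C\big[m^{-1/3}+\omega(d^{1/3}/15)\big].\tag{4}$$
*If the noise has six moments, then $\mathbb E|Q-r|\le C'm^{-1/3}$, where $C'$ also depends on the sixth moment.*

*(b) If $r>0$, then for every integer $k\ge1$,*
$$\mathbb P(|Q/r-1|>\delta)\le C_k\big[\delta^{-1-1/k}\big(mA(\rho)^3\big)^{-1/2}+\varpi\big(\tfrac34A(\rho)\big)\big].$$

*(c) There are Gaussian models with $m\to\infty$ and $\liminf m^{1/3}\,\mathbb E|Q-r|>0$.*

The second theorem also covers bounded $m$.

**Theorem 2.** *Fix $M$ and the law of the noise entries. Let $d\to\infty$, with all other parameters varying arbitrarily.*

*(a) If $\Lambda\to\infty$, then $\mathbb E|Q-r|\to0$.*

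*(b) If the noise is Gaussian and $\Lambda$ is bounded, then $\liminf\operatorname{Var}Q>0$.*

*For Gaussian noise the following are therefore equivalent: $\Lambda\to\infty$; $Q-r\to0$ in probability; $Q-r_d\to0$ in probability for some deterministic sequence $r_d$.*

**Example calculation.** Take $n=4d$ and $\theta_i\equiv1$. Let one sample have a fixed noise variance $v>3$, and let the others have variance $1$.

1. The two functions are
$$A(x)=1-\frac{4-1/d}{(x-1)^2}-\frac{v^2}{d(x-v)^2},\qquad B(x)=1-\frac{4-1/d}{x-1}-\frac1{d(x-v)}.$$
Hence $\alpha-v\asymp d^{-1/2}$ and $B(\alpha)=1-4/(v-1)+O(d^{-1/2})$.
2. If $v<5$, then $\rho\to5$ and $m\asymp d$, so $Q\to3/5$ in probability.
3. If $v>5$, then eventually $r=0$, and $\sqrt d\,B(\rho)\to\infty$, so $Q\to0$ in probability.
4. If $v=5$, then $\rho-5\asymp d^{-1/2}$ and $\Lambda$ is bounded. For Gaussian noise, $Q$ remains random.

All three cases have the same limiting distribution of noise variances.

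## III. Proof of main result

Part A expresses $Q$ through a scalar function. Parts B–D prove a resolvent estimate, and Part E applies it to that function. Parts F and G prove Theorem 1, and Parts H and I prove Theorem 2.

We write $h=d^{-1/2}$, $V=\operatorname{diag}(v_i)$, $H=V^{1/2}$, and
$$X=h(\varepsilon_1,\dots,\varepsilon_n)H,\qquad b=h(s_1,\dots,s_n)^T,\qquad \Sigma=(ub^T+X)(ub^T+X)^T.$$
Thus $\hat u$ is a leading eigenvector of $\Sigma$. Scalars in matrix expressions stand for multiples of the identity. Unless stated otherwise, implied constants depend only on $M$.

### A. Reduce the recovery to a scalar function

Define
$$F(x)=x+\frac xd\sum_i\frac{v_i}{x-v_i},\qquad G(x)=xB(x),\qquad\kappa(x)=\frac{hx}{x-v_1}.$$
Then
$$F'=A<1,\qquad G'(x)=1+\frac1d\sum_i\frac{\theta_i^2v_i}{(x-v_i)^2}\ge1,$$
so $F$ is convex and $G$ is concave. Since $A(\rho)B(\rho)=0$, we have $r=A(\rho)/G'(\rho)\le A(\rho)$. The inequality $B(\rho)\ge0$ gives $\Theta\le\rho$. The function $\kappa$ decreases, and $\kappa(\rho)=m^{-1/2}$.

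Let $P=I-uu^T$ and $\lambda_*=\|PX\|^2=\|P\Sigma P\|$. For $\lambda>\lambda_*$, consider the Schur complement
$$g(\lambda)=\lambda-u^T\Sigma u-u^T\Sigma P(\lambda-P\Sigma P)^{-1}P\Sigma u=\lambda-u^T\Sigma u-\sum_j\frac{w_j}{\lambda-\lambda_j},$$
where $w_j\ge0$ and $\lambda_j\le\lambda_*$. Let $\hat\lambda\ge\lambda_*$ be the top eigenvalue of $\Sigma$.

**Property 1.** The function $g$ is concave and $g'\ge1$. Termwise comparison gives, for $j\ge2$ and $\lambda'>\lambda>\lambda_*$,
$$|g^{(j)}(\lambda)|\le\frac{j!\,g'(\lambda)}{(\lambda-\lambda_*)^{j-1}},\qquad\frac{g'(\lambda)}{g'(\lambda')}\le\Big(\frac{\lambda'-\lambda_*}{\lambda-\lambda_*}\Big)^2.$$

**Property 2.** If $g(\lambda)=0$, then $\lambda=\hat\lambda$ and $Q=1/g'(\lambda)$. Indeed, $\lambda-\Sigma$ is then positive semidefinite. Its kernel is spanned by $u+(\lambda-P\Sigma P)^{-1}P\Sigma u$, which has squared norm $g'(\lambda)$.

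**Property 3.** If $g(\lambda)>0$, then $\lambda>\hat\lambda$ and
$$Q\le\frac{\lambda-\hat\lambda}{g(\lambda)}\le\min\Big\{\frac1{g'(\lambda)},\frac{\lambda-\lambda_*}{g(\lambda)}\Big\}.$$
To see this, note that $1/g=u^T(\lambda-\Sigma)^{-1}u$. The spectral decomposition gives $1/g\ge Q/(\lambda-\hat\lambda)$ and $g'/g^2\le1/\big(g\,(\lambda-\hat\lambda)\big)$.

### B. Reveal the noise one row at a time

In Parts B–D, fix $x>\alpha$ and abbreviate $A=A(x)$, $\kappa=\kappa(x)$ and $a=F(x)/x$. Let
$$Z=\begin{pmatrix}xI_n&-X^T\\-X&aI_d\end{pmatrix}.$$

**Lemma 1.** *Let $w=(b,f)\in\mathbb R^n\times\mathbb R^d$ be deterministic, let $\delta>0$, and put $\Pi=\|H(x-V)^{-1}b\|^2+\|f\|^2$. Outside an event of probability at most*
$$C\Big[\frac{\Pi}{\delta\sqrt{dA}}+\frac{\kappa}{A^{3/2}}+\varpi(A)\Big],$$
*we have $Z\succ0$ and $\big|w^TZ^{-1}w-b^T(x-V)^{-1}b-\|f\|^2\big|\le\delta$.*

To prove this, let $X_k$ consist of the first $k$ rows of $X$, and set
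$$Z_k=\begin{pmatrix}x-(1-k/d)V&-X_k^T\\-X_k&aI_k\end{pmatrix},\qquad J_k=\begin{pmatrix}H\\0\end{pmatrix},\qquad w^{(k)}=(b,f_1,\dots,f_k).$$
Then $Z_0=x-V\succ0$ and $Z_d=Z$. While $Z_k\succ0$, define
$$L_k=hJ_k^TZ_k^{-1}J_k,\qquad p_k=J_k^TZ_k^{-1}w^{(k)},\qquad N_k=(w^{(k)})^TZ_k^{-1}w^{(k)}.$$
Since $L_0=hV(x-V)^{-1}$,
$$a=1+h\operatorname{tr}L_0,\qquad\operatorname{tr}L_0^2=1-A,\qquad\operatorname{tr}L_0^3+h\le\kappa.$$

Within a single step we omit the index $k$ and write $+$ for $k+1$. Let $e\in\mathbb R^n$ be row $k+1$ of $(\varepsilon_1,\dots,\varepsilon_n)$. To obtain $Z_{k+1}$, add $h^2JJ^T$ to $Z_k$ and border the result with the column $-hJe$ and the corner $a$. Put
$$S=L(I+hL)^{-1},\quad\tilde p=(I+hL)^{-1}p,\quad D=a-he^TSe,\quad\chi=he^T\tilde p+f_{k+1}.$$
By the Woodbury and block inverse formulas, $Z_{k+1}\succ0$ whenever $D>0$. In that case, with $R=1/D$,
$$L_+=S+hR\,See^TS,\qquad p_+=\tilde p+R\chi Se,\qquad N_+=N-h^2p^T\tilde p+R\chi^2.\tag{5}$$

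### C. Control three traces

Let $0<\gamma\le1/2$. Implied constants do not depend on $\gamma$ until it is fixed at the end of this part. Define
$$\ell_k=1-\frac kd(1-A),\qquad\sigma_k=\frac{1-A}{\ell_k},\qquad\nu_k=\frac{\gamma\sqrt A}{\ell_k},\qquad\mu_k=\frac{h^2\nu_k}{\sqrt{\ell_k}}.$$
Note that $\ell_+=(1-h^2\sigma)\ell$. Since $\ell_k\ge\max(A,1-k/d)$, sums over $k<d$ satisfy
$$\sum\frac{h^2}{\ell_k}\lesssim\log\frac2A,\quad\sum\frac{h^2}{\ell_k^{3/2}}\lesssim\frac1{\sqrt A},\quad\sum\frac{h^2}{\ell_k^2}\lesssim\frac1A,\quad\sum\mu_k\lesssim\gamma.\tag{6}$$

We follow the quantities
$$T_1=\operatorname{tr}L-\operatorname{tr}L_0,\qquad T_2=\operatorname{tr}L^2-\sigma,\qquad T_3=z=\operatorname{tr}L^3+h/\ell^3.$$
Call step $k$ *good* if $Z_k\succ0$ and $|T_j|\le\nu^j$ for $j=1,2,3$. At a good step,
$$\begin{gathered}\|S\|\le\|L\|\le\nu\le\gamma\ell^{-1/2},\qquad\operatorname{tr}L^2\le2/\ell,\qquad h^2\nu^2\le\mu,\\ h\le z\ell^3\le\nu^3\ell^3\le\nu^2\ell^{5/2}\le\nu\ell^2\le\ell^{3/2}.\end{gathered}\tag{7}$$
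These inequalities are used throughout to simplify error terms.

**The pivot.** Condition on the first $k$ rows and assume that step $k$ is good. Write $t_j=\operatorname{tr}S^j$ and $\xi_j=e^TS^je-t_j$, so that $\mathbb E\xi_j^2\le Mt_{2j}$. Let
$$\Omega_k=\{|\xi_1|\le1/(4h),\ |\xi_2|\le\nu/(4h)\}.$$
Since $\|S\|_F\le\sqrt{2/\ell}$ and $\|S^2\|_F\le\nu\sqrt{2/\ell}$,
$$\mathbb P(\Omega_k^c)\le64(h^2/\ell)\,\omega(\sqrt{dA}/6)\lesssim h^2/\ell.\tag{8}$$
Write $\mathbb E'$ for the conditional expectation after multiplication by $\mathbf 1_{\Omega_k}$. Since $\xi_j$ is centered, Cauchy–Schwarz gives $|\mathbb E'\xi_j|\lesssim h\sqrt{t_{2j}/\ell}$.

The pivot is $D=1-h(\xi_1+T_1)+h^2\operatorname{tr}(LS)$. On $\Omega_k$, we therefore have $|D-1|\le\frac14+\gamma^4+2\gamma^6<\frac12$, so $Z_{k+1}\succ0$. Expanding $1/D$ gives
$$\mathbb E'(R-1)=hT_1+O(h^2/\ell),\qquad\mathbb E'(R-1)^2\lesssim h^2/\ell.\tag{9}$$

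Put $U_j=R\,e^TS^je-t_j=(R-1)t_j+R\xi_j$. By (9) and Cauchy–Schwarz,
$$\mathbb E'U_j=ht_jT_1+O\Big(t_jh^2/\ell+h\sqrt{t_{2j}/\ell}\Big),\qquad\mathbb E'U_j^2\lesssim t_j^2h^2/\ell+t_{2j}.$$
We have $t_2=\sigma+T_2+O(hz)=\sigma+O(\nu^2)$, and $\sqrt{t_{2j}}\le t_j\le\nu^{j-3}z$ for $j\ge3$. Hence
$$\begin{gathered}h\,\mathbb E'U_2=h^2\sigma T_1+O(\mu\nu),\qquad\mathbb E'U_2^2\lesssim\nu z,\qquad|U_2|\lesssim\nu/h\ \text{ on }\Omega_k,\\|\mathbb E'U_j|\lesssim h\ell^{-1/2}\nu^{j-3}z\quad(j=3,4),\qquad\mathbb E'U_3^2\lesssim z^2.\end{gathered}\tag{10}$$

**The increments.** Expanding each eigenvalue shows that $\operatorname{tr}L^j=t_j+jht_{j+1}+O(h^2\nu^{j-1}z)$ for $j=1,2,3$. With (5), this gives on $\Omega_k$
$$\begin{aligned}\operatorname{tr}L_+-\operatorname{tr}L&=hU_2+O(h^2z),\\\operatorname{tr}L_+^2-\operatorname{tr}L^2&=2hU_3+h^2(t_2+U_2)^2+O(h^2\nu z),\\\operatorname{tr}L_+^3-\operatorname{tr}L^3&=3hU_4+3h^2(t_2+U_2)(t_3+U_3)+h^3(t_2+U_2)^3+O(h^2\nu^2z).\end{aligned}$$

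Since $\sigma_+=\sigma+h^2\sigma^2+O(h^4/\ell^3)$, the first two lines read $T_j^+=(1+jh^2\sigma)T_j+I_j$, where
$$\begin{aligned}I_1&=hU_2-h^2\sigma T_1+O(h^2z),\\ I_2&=2hU_3+h^2U_2(2t_2+U_2)+h^2T_2^2+O(h^2\nu z).\end{aligned}$$
On $\Omega_k$ we have $h^2|2t_2+U_2|\lesssim h\nu$. Thus (7), (8) and (10) yield
$$|\mathbb E'I_j|\lesssim\mu\nu^j,\qquad\mathbb E'I_j^2\lesssim h^2\nu^{2j-1}z\qquad(j=1,2).\tag{11}$$

In the third line, $3h^2t_2t_3\le3h^2\sigma\operatorname{tr}L^3+3\mu z$. By (10), each of
$$h|\mathbb E'U_4|,\qquad h^2t_2|\mathbb E'U_3|,\qquad h^2t_3|\mathbb E'U_2|,\qquad h^2\mathbb E'|U_2U_3|$$
is $O(\mu z)$. Moreover,
$$h^3\mathbb E'(t_2+U_2)^3\lesssim h^3/\ell^3+h^2\nu\,\mathbb E'U_2^2\lesssim(h^2+\mu)z.$$
Set $W_j=\ell^jT_j$, so that $W_3=\ell^3\operatorname{tr}L^3+h$. Because $(1-h^2\sigma)^3(1+3h^2\sigma)\le1$, we obtain
$$\mathbb E'W_3^+\le\big(1+C(\mu+h^2)\big)W_3.\tag{12}$$

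**Summing the steps.** Let $\mathcal A_k$ be the event that steps $0,\dots,k$ are good and $\Omega_0,\dots,\Omega_{k-1}$ occur. The bounds required at a good step are $|W_j|\le(\gamma\sqrt A)^j$. Initially $W_1=W_2=0$ and $W_3\le\kappa$.

Set $W_3$ to zero at time $k+1$ outside $\mathcal A_k\cap\Omega_k$. By (6) and (12), dividing it by a bounded deterministic product gives a nonnegative supermartingale. Its expectation is therefore $O(\kappa)$ at all times. The maximal inequality shows that it ever exceeds $(\gamma\sqrt A)^3$ with probability $O(\gamma^{-3}\kappa A^{-3/2})$.

For $j=1,2$, the increment of $W_j$ is $\ell_+^jI_j+O(\ell^j\nu^jh^4/\ell^2)$. Multiply it by $\mathbf 1_{\mathcal A_k\cap\Omega_k}$. By (11), its conditional mean is $O(\mu_k(\gamma\sqrt A)^j)$, and its conditional second moment is
$$O\big(h^2\ell_k^{-2}(\gamma\sqrt A)^{2j-1}W_3\mathbf 1_{\mathcal A_k}\big).$$
Using (6), fix $\gamma=\gamma(M)$ so that the absolute conditional means sum to at most $\frac12(\gamma\sqrt A)^j$. The remaining martingale has variance $O(\kappa A^{j-3/2})$. By Doob's inequality, its absolute value ever exceeds $\frac12(\gamma\sqrt A)^j$ with probability $O(\kappa A^{-3/2})$.

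Adding the probabilities (8), we conclude that
$$\mathbb P(\mathcal A_d^c)\lesssim\kappa A^{-3/2}+\varpi(A).\tag{13}$$

### D. Control the quadratic form

At a good step put $q=h^2\|p\|^2+f_{k+1}^2$. Conditionally on the first $k$ rows,
$$\mathbb E\chi^2\le q,\qquad\mathbb E\chi^4\lesssim q^2,\qquad\mathbb E(R\mathbf 1_{\Omega_k}-1)^2\lesssim h^2/\ell.$$
By (5), $\|p_+\|^2=\|\tilde p\|^2+2R\chi e^TS\tilde p+R(t_2+U_2)\chi^2$. Hölder's inequality and (10) give
$$\mathbb E'\|p_+\|^2\le\|\tilde p\|^2+2h\tilde p^TS\tilde p+Ch\ell^{-1/2}\sqrt q\,\nu\|p\|+(\sigma+C\nu^2)q.$$
The first two terms sum to at most $\|(I+hL)\tilde p\|^2=\|p\|^2$. Therefore
$$\mathbb E'\|p_+\|^2\le(1+h^2\sigma+C\mu)\|p\|^2+C_1f_{k+1}^2/\ell.$$

It follows that $\Phi_k=\ell_k\|p_k\|^2+C_1\sum_{j>k}f_j^2$ satisfies $\mathbb E'\Phi_+\le(1+C\mu)\Phi$, with $\Phi_0\lesssim\Pi$. The supermartingale argument used for $W_3$ gives
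$$\mathbb E[\Phi_k\mathbf 1_{\mathcal A_k}]\lesssim\Pi,\qquad\mathbb P\Big(\max_k\Phi_k\mathbf 1_{\mathcal A_k}>\delta\sqrt{dA}\Big)\lesssim\frac{\Pi}{\delta\sqrt{dA}}.\tag{14}$$

We may assume $\Pi\le\delta\sqrt{dA}$, since otherwise Lemma 1 is trivial. By (5),
$$N_+-N-f_{k+1}^2=(\chi^2-\mathbb E\chi^2)+\big[(R-1)\chi^2-h^3\tilde p^TL\tilde p\big].$$

The first term is a martingale difference with conditional variance $O(h^4\|p\|^4+h^2f_{k+1}^2\|p\|^2)$. Sum it over the steps at which $\mathcal A_k$ holds and $\Phi_k\le\delta\sqrt{dA}$. By (6) and (14), this sum has variance $O(\Pi\delta/\sqrt{dA})$.

The bracket satisfies $\mathbb E'|\cdot|\lesssim h\ell^{-1/2}q$. Its sum over the steps at which $\mathcal A_k\cap\Omega_k$ holds therefore has mean absolute value $O(\Pi/\sqrt{dA})$.

By Chebyshev's and Markov's inequalities, each sum exceeds $\delta/2$ in absolute value with probability $O(\Pi/(\delta\sqrt{dA}))$. Since $N_0=b^T(x-V)^{-1}b$ and $N_d=w^TZ^{-1}w$, these bounds together with (13) and (14) prove Lemma 1. ∎

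### E. Estimate the scalar function and its derivative

**Lemma 2.** *Let $x>\alpha$, $x\ge\Theta/2$ and $0<\delta\le1$. Outside an event of probability at most*
$$C\Big[\frac1{\delta\sqrt{dA(x)}}+\frac{\kappa(x)}{A(x)^{3/2}}+\varpi(A(x))\Big],$$
*we have $F(x)>\lambda_*$ and $|g(F(x))-G(x)|\le\delta xG'(x)$.*

*Proof.* If $Z\succ0$, then $F(x)=ax>\|X\|^2\ge\lambda_*$. Put $K=(x-X^TPX/a)^{-1}$ and $\zeta=X^Tu$. Since $u^T\Sigma u=\|b+\zeta\|^2$ and $P\Sigma u=PX(b+\zeta)$,
$$g(ax)/x=a-(b+\zeta)^TK(b+\zeta).$$
Let $N_{bb},N_{bu},N_{uu}$ be the bilinear forms of $Z^{-1}$ on $(b,0)$ and $(0,u)$. Eliminating the $u^\perp$ block of $Z$ gives
$$N_{uu}=\frac1{a-\zeta^TK\zeta},\qquad N_{bu}=N_{uu}\,b^TK\zeta,\qquad N_{bb}=b^TKb+\frac{N_{bu}^2}{N_{uu}}.$$
Consequently
$$\frac{g(F(x))}x=\frac{(1-N_{bu})^2}{N_{uu}}-N_{bb}.\tag{15}$$

Write $G'=G'(x)$, and let $c_0>0$ be a small constant. Conditionally on $b$, apply Lemma 1 with tolerance $c_0\delta$ to $(b/\sqrt{G'},0)$, to $(0,u)$, and to their sum. In each case $\mathbb E\Pi\le2$. With the required probability,
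$$|N_{uu}-1|\le c_0\delta,\qquad|N_{bu}|\le2c_0\delta\sqrt{G'},\qquad|N_{bb}-b^T(x-V)^{-1}b|\le c_0\delta G'.$$

The variable $b^T(x-V)^{-1}b$ has mean $1-B(x)$. By (2), its variance is at most $2MxB'(x)/d$. Separating the indices with $v_i\le x/2$ gives
$$xB'(x)\le4\Theta/x+2(G'-1)\le8G'.$$
So this variable is within $c_0\delta G'$ of its mean, except with probability $O(h/\delta)$. Substituting into (15) finishes the proof. ∎

**Lemma 3.** *Let $x_0\ge\rho$ with $A_0=A(x_0)>0$, and put $\Delta=A_0(x_0-v_1)/20$. Let $k\ge1$, and let $\tau>0$ be smaller than a constant depending only on $k$. Outside an event of probability at most*
$$C_k\big[\tau^{-k-1}(mA_0^3)^{-1/2}+\varpi(\tfrac34A_0)\big],$$
*the function $\phi=g\circ F$ is defined on $\mathcal I=[x_0-\Delta,x_0+\Delta]$, satisfies $|\phi''|\le C\phi'/\Delta$ there, and*
$$|\phi(x_0)-G(x_0)|\le\tau^{k+1}\Delta G'(x_0),\qquad|\phi'(x_0)/G'(x_0)-1|\le C_k\tau^k.$$

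*Proof.* Implied constants here may depend on $k$. If $|x-x_0|\le2\Delta$, every ratio $(x-v_i)/(x_0-v_i)$ is within $A_0/10$ of one. Hence $|A(x)-A_0|\le A_0/4$, $\kappa(x)\lesssim m^{-1/2}$ and $x\ge\Theta/2$. Termwise differentiation gives, for $1\le j\le k+1$,
$$|F^{(j)}(x)|\lesssim A_0\Delta^{1-j},\qquad|G^{(j)}(x)|\lesssim G'(x_0)\Delta^{1-j}.\tag{16}$$

Apply Lemma 2 with $\delta=\tau^{k+1}\Delta/(2x_0)$ at $x_0-2\Delta$ and at the nodes $x_0+i\tau\Delta/k$, $0\le i\le k$. The total failure probability is as stated. At the nodes, $|\phi-G|\le\tau^{k+1}\Delta G'(x_0)$.

The application at $x_0-2\Delta$ gives $F(x)-\lambda_*\ge\frac34A_0\Delta$ on $\mathcal I$. Property 1, (16) and the chain rule then yield $|\phi^{(j)}|\lesssim\phi'\Delta^{1-j}$ on $\mathcal I$. The case $j=2$ shows that $\phi'\asymp\phi'(x_0)$ there.

Differentiating the polynomial interpolant of $\phi-G$ at the nodes gives
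$$|(\phi-G)'(x_0)|\lesssim\frac{\max_{\rm nodes}|\phi-G|}{\tau\Delta}+(\tau\Delta)^k\sup_{\mathcal I}|(\phi-G)^{(k+1)}|\lesssim\tau^k\big(G'(x_0)+\phi'(x_0)\big).$$
For small $\tau$, this implies the last assertion. ∎

### F. Deduce the error bounds

**Proof of Theorem 1(b).** Since $r>0$, we have $G(\rho)=0$. Apply Lemma 3 at $x_0=\rho$. On its event, $\phi'\asymp G'(\rho)$ throughout $\mathcal I$, so $\phi$ has a zero $\hat x$ with $|\hat x-\rho|\le C\tau^{k+1}\Delta$. Property 2, (16) and the bound on $\phi''$ give
$$Q=\frac{A(\hat x)}{\phi'(\hat x)}=r\big(1+O_k(\tau^k)\big).$$
Take $\tau$ to be a small multiple of $\delta^{1/k}$. ∎

**Proof of Theorem 1(a).** If $A(\rho)>\delta/4$, use (b) with $k=2$ and tolerance $\delta/(4A(\rho))$. Since $r\le A(\rho)$, this gives (3).

If $A(\rho)\le\delta/4$, then $r\le\delta/4$. Choose $x_0$ with $A_0=\delta/2$, and apply Lemma 3 with $k=1$ and a small constant $\tau$. Because $A(x_0-2\Delta)\ge3\delta/8$, we have $x_0-2\Delta>\rho$. Concavity gives $G(x_0)\ge2\Delta G'(x_0)$, so $\phi(x_0)>0$. Property 3 yields
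$$Q\le A_0/\phi'(x_0)\le2A_0=\delta,$$
which proves (3) in this case too.

Finally, integrate (3) over $\delta\ge m^{-1/3}$ and use $m\le d$ to obtain (4). ∎

**The properties of $\omega$.** Direct expansion gives $\mathbb E\xi^2\le M$. We also use the following consequence of [14, Lemma B.26]: if $e$ has i.i.d. standardized entries and $\|T\|_F\le1$, then $\mathbb E|e^TTe-\operatorname{tr}T|^3$ is bounded in terms of $\mathbb Ee_1^6$ alone. Thus $\omega(t)=O(1/t)$ under six moments.

Under four moments, truncate and restandardize each entry to obtain $e'$ and the corresponding $\xi'$. For a fixed truncation level, $\mathbb E|\xi'|^3$ is bounded uniformly in $T$. The terms of $\xi-\xi'$ for distinct unordered index pairs are uncorrelated, so $\mathbb E(\xi-\xi')^2\lesssim\|e_1-e_1'\|_{L^4}^2$. This tends to zero as the level grows. Hence the variables $\xi^2$ are uniformly integrable, that is, $\omega(t)\to0$.

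### G. Show that the rate is attained

We prove Theorem 1(c). The same critical scale is known for deformed Gaussian Wigner matrices; see [15].

Take $n=4d$, $v_i\equiv1$, Gaussian noise and $s_i\sim\mathcal N(0,1/2)$. Then $\alpha=\rho=3$, $G(3)=0$, $F(3)=9$, $r=0$ and $m=4d/9$. The variable $d\lambda_*$ is the largest squared singular value of a $(d-1)\times4d$ standard Gaussian matrix. Its Tracy–Widom limit [16] implies that $\lambda_*=9+O_{\mathbb P}(d^{-2/3})$.

The vector $b+X^Tu$ has law $\mathcal N(0,\frac3{2d}I)$ and is independent of $PX$. The weight of the pole $\lambda_*$ in $g$ is therefore $w_*=3\lambda_*\chi_1^2/(2d)$, where $\chi_1^2$ is a chi-squared variable with one degree of freedom. In particular $g$ has a zero, which is $\hat\lambda$.

Apply Lemma 3 at $x_0=3+td^{-1/3}$, with $k=1$, a small constant $\tau$ and a large constant $t$. Put $\lambda=F(x_0)=9+O(d^{-2/3})$. For large $d$, with probability at least $1/2$,
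$$0<g(\lambda)\lesssim d^{-1/3},\qquad g'(\lambda)\lesssim d^{1/3}.$$
Keeping only the pole $\lambda_*$ in $g(\lambda)-g(\hat\lambda)$ gives
$$\frac{\lambda-\lambda_*}{\hat\lambda-\lambda_*}\le1+\frac{(\lambda-\lambda_*)g(\lambda)}{w_*}.$$
On the event just described, the right side is $O_{\mathbb P}(1)$. Properties 1 and 2 now give $1/Q=g'(\hat\lambda)\lesssim d^{1/3}$ with probability at least $1/4$. ∎

### H. Show that the condition is sufficient

We prove Theorem 2(a). By Theorem 1 and passage to subsequences, we may assume $\sqrt m\le K$ for a constant $K\ge1$. Rescale the data so that $\rho=1$. Then $v_1=1-\sqrt m\,h\to1$, and
$$\Lambda':=\sqrt d\,B(1)+G'(1)\to\infty.$$
Since $r\le1/\Lambda'$, it suffices to show that $Q\to0$ in probability.

The inequality $A(1)\ge0$ gives $m\ge v_1^2\ge1/4$ for large $d$. Keeping only the first summand in $A(x)-A(1)$ gives
$$A(v_1+yh)\ge v_1^2(K^{-2}-y^{-2})\qquad(y\ge\sqrt m).\tag{17}$$

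Fix $t\ge2K$ and put $x_j=v_1+jth$ for $j=1,2,3$. For large $d$, we have $A(x_j)\ge1/(2K^2)$ and $\kappa(x_j)\le2/t$. Each application of Lemma 2 at these points with $\delta=th/1000$ therefore fails with probability $O_K(1/t)+o(1)$.

**Locate $\lambda_*$.** This number does not depend on the coefficients. We may thus apply Lemma 2 to the auxiliary coefficients $s_1^2=t\sqrt d$ and $s_i=0$ for $i\ge2$, with the same noise. Their functions satisfy $\tilde G(x_j)=x_j(1-1/j)$ and $\tilde G'(x_j)\le2/(th)$.

For large $d$, the two successive increments of $\tilde g(F(x_j))$ are then at least $0.49$ and at most $0.18$, respectively. Since $F$ is convex and $\tilde g$ is concave, $\tilde g'(F(x_1))\ge\frac94\tilde g'(F(x_3))$. Property 1 gives $F(x_3)-\lambda_*\ge\frac32(F(x_1)-\lambda_*)$. Because $F'\le1$,
$$F(x_1)-\lambda_*\le2\big(F(x_3)-F(x_1)\big)\le4th.$$

**Bound $Q$.** Return to the true coefficients. We have $x_1-1\ge th/2$ and $G'(x_1)\ge G'(1)m/t^2$. Lemma 2 and the concavity of $G$ give
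$$g(F(x_1))\ge B(1)+\frac{th}4G'(x_1)\ge\frac{h\Lambda'}{16t}.$$
By Property 3, $Q\le64t^2/\Lambda'$ outside an event of probability $O_K(1/t)+o(1)$. Let $d\to\infty$ and then $t\to\infty$. ∎

### I. Show that the condition is necessary

We prove Theorem 2(b) by a contiguity argument. Assume $\Lambda\le K$ and normalize $\rho=1$. Then $m\ge1/4$ and (17) hold as above, and $\theta_1^2\le mB'(1)\le K^3$. For $x\ge1$, the inequality $x-v_i\ge x(1-v_i)$ and the concavity of $B$ give
$$1-1/x\le B(x)\le K(h+x-1).\tag{18}$$

Suppose the assertion fails. Along a subsequence, $Q$ then converges in probability to a constant $q_0$. For $t>0$, consider two changes to the first sample:

1. replace $v_1$ by $1+th$;
2. replace $s_1$ by the constant $t$.

Given the coefficients, the likelihood ratios of the changed data to the original data have second moments
$$\Big(1-\frac{(t+\sqrt m)^2}{v_1^2d}\Big)^{-d/2}\qquad\text{and}\qquad\exp\Big(\frac{(t-s_1)^2}{v_1}\Big).$$
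For fixed $t$, the first is bounded as $d\to\infty$. The second is bounded on $\{|s_1|\le2K^{3/2}\}$, which has probability at least $3/4$, and the second model does not depend on $s_1$.

By Cauchy–Schwarz, $Q\to q_0$ in probability in both changed models. By a diagonal argument, this remains true for some $t=t_d\to\infty$ with $t\le d^{1/8}$. Both models satisfy (2) for large $d$. We mark their quantities with tildes.

**The first model.** Here $\tilde\alpha\ge(1+th)(1+h)\ge x:=1+(t+1)h$. By (18),
$$\sqrt d\,\tilde B(\tilde\alpha)\ge\sqrt d\,\big(1-1/x-K^3h\big)\to\infty.$$
So eventually $\tilde r=0$, and $\tilde\Lambda\to\infty$. Theorem 2(a) gives $q_0=0$.

**The second model.** Put $T=t^2-\theta_1^2\to\infty$. Then $\tilde B(x)=B(x)-Th^2/(x-v_1)$, and $\tilde B(1)\le Kh-Th/K<0$. Thus $\tilde\rho=v_1+yh>1$ is the root of $\tilde B$, with $y\ge1/2$. By (18),
$$1-1/\tilde\rho\le Th/y=B(\tilde\rho)\le3Kyh.$$
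It follows that $\tilde\rho\to1$ and $y^2\ge T/(3K)$. Hence $\tilde m=y^2/\tilde\rho^2\to\infty$ and $\tilde B'(\tilde\rho)\le K+T/y^2\le4K$.

By (17), $\liminf\tilde r\ge1/(4K^3)$. Theorem 1 then gives $q_0\ge1/(4K^3)$, which contradicts $q_0=0$. ∎

## IV. Qualitative analysis

We now translate the theorems into simple conditions on the noise.

### A. Dependence on the number of noisiest samples

If $n_1$ samples share the largest variance, then $\alpha\ge v_1(1+\sqrt{n_1/d})$, and so $m\ge\min(n_1,d)/4$. The formula is therefore accurate whenever $n_1$ and $d$ are large, whatever the other variances and however small $n_1/n$ may be. With six moments the mean error is $O(\min(n_1,d)^{-1/3})$, uniformly in the signal amplitude. In the setting of [1] this is $O(d^{-1/3})$.

### B. Dependence on the distance to the threshold

For every list of variances, $\sqrt d\,|B(\alpha)|\to\infty$ implies $\Lambda\to\infty$. This is immediate when $B(\alpha)\ge0$, since then $\rho=\alpha$. Otherwise normalize $\rho=1$ and suppose $\Lambda\le K$. Since $\alpha-v_1\ge v_1h$,
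$$|B(\alpha)|\le(1-\alpha)B'(\alpha)\le(1-v_1)B'(1)\Big(\frac{1-v_1}{\alpha-v_1}\Big)^2\le\frac{K^4h}{v_1^2},$$
which proves the claim.

When $\theta_i\equiv\theta$, we have $B(\alpha)=1-\theta^2/\theta_c^2$, where $\theta_c$ is the amplitude at which $r$ becomes positive. The formula can therefore fail only when $\theta/\theta_c=1+O(d^{-1/2})$. The example in Section II shows that it can indeed fail there.

### C. Dependence on the largest variance

It was observed in [1] that the largest variance seems to dominate the performance. For long-tailed lists of variances this becomes exact. Suppose that $\theta_i\equiv\theta$, $n\ge d$, and
$$\sum_iv_i^2=o(dv_1^2),\qquad\frac{n\theta^2}{dv_1}\to\Gamma\in(0,\infty).$$
Then $Q\to1$ in probability if $\Gamma>1$, and $Q\to0$ if $\Gamma<1$.

To see this, normalize $v_1=1$. Cauchy–Schwarz gives $\sum_iv_i=o(n)$. Locally uniformly in $x>1$, we then have $A(x)\to1$, $B(x)\to1-\Gamma/x$ and $B'(x)\to\Gamma/x^2$. If $\Gamma>1$, it follows that $\rho\to\Gamma$, $r\to1$ and $m\asymp d$.

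If $\Gamma<1$, use $\alpha\to1$ and
$$1-B(\alpha)=\frac{\theta^2}{d\alpha}\Big(n+\sum_i\frac{v_i}{\alpha-v_i}\Big).$$
The terms with $v_i\le1/2$ sum to $o(n)$. There are $o(d)$ other terms, and they also sum to $o(n)$ by Cauchy–Schwarz and $A(\alpha)=0$. Thus $B(\alpha)\to1-\Gamma>0$, and Theorem 2(a) applies with $r=0$.

## V. Discussion and extensions

The formula of [1], evaluated at the actual noise variances, needs no limiting variance distribution and no relation between $n$ and $d$. Its error is controlled by the effective dimension $m$. It can fail only in a narrow window around the threshold, and for Gaussian noise it fails exactly when the recovery does not concentrate.

Our conclusions hold in probability and in mean. They do not replace the almost sure limits of [1]–[3] in the regimes studied there. We treat one-dimensional subspaces, whereas [2], [3] allow any fixed dimension. Lemma 1 does not involve the rank of the signal, but an extension would also have to control several eigenvectors below the threshold. Two further open problems are to prove Theorem 2(b) for other noise laws and to identify the distribution of $Q$ when $\Lambda$ is bounded.
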